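# Sharp Dependence on the Contrast for Elliptic Mortar Finite Element Problems with Coefficient Jumps Along the Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enriched additive average Schwarz methods solve mortar finite element systems at a rate independent of the contrast $\mu$ of the coefficient, even when the coefficient jumps along the subdomain interfaces. We ask how accurate the solution of such a system is. We consider linear elements in two dimensions, quasi-uniform nonmortar meshes, and a piecewise constant coefficient whose jump points on the interfaces are nodes of both meshes. Suppose that each material segment of an interface contains at least two nonmortar elements, and that the solution is piecewise $H^2$ and Lipschitz next to the interfaces. Then the energy error exceeds the interpolation error by at most $Ch(1+\ln\mu)$ times a weighted norm of the solution, for any mesh ratio and any choice of mortar sides. The logarithm is sharp: on certain almost matching meshes the mortar space locks, and convergence is not uniform in $\mu$ even for a fixed smooth solution. The logarithm disappears if the meshes are clearly nonmatching near the ends of the segments, or if dual multipliers are used. If a channel is only one nonmortar element wide, the relative error can be as large as $ch\sqrt\mu$.

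**Keywords:** Domain decomposition method · Mortar finite elements · High contrast · Error estimate · Locking

## 1 Introduction

Domain decomposition is used both to solve discrete elliptic problems and to construct them [17]. In the mortar method [2, 3], each subdomain has its own triangulation, and the jump across each interface is required to be orthogonal to a space of multipliers. For composite materials, one wants both the solver and the discretization error to be insensitive to the contrast $\mu$, the ratio of the largest to the smallest value of the coefficient.

Two classes of coefficients should be distinguished. In the first, the material boundaries are themselves subdomain interfaces. Here the error analysis is well developed [1, 10, 12, 19], and the customary rule is to place the nonmortar side in the subdomain with the smaller coefficient. Estimates for Nitsche's coupling that are robust in the jumps are given in [9], and the additive average Schwarz method is analyzed in [5]. In the second class, channels and inclusions cross the interfaces, so that the coefficient jumps *along* them.

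For the second class, attention has centered on solvers. On matching meshes, the average Schwarz method was made robust by local eigenfunctions in [14, 20]. Khademi, Marcinkowski, Acharya and Rahman [11] carried this over to the standard mortar space. They bound the condition number by a multiple of $H/h$ times the largest eigenvalue left out of the coarse space. The discretization error is not studied there, and we know of no estimate for this space and this class that is sharp in the contrast.

The classical argument corrects the nodal interpolant by the mortar projection of its jump. That projection is nonlocal. It carries interpolation errors from a poor conductor into a neighboring good one, where they cost a factor $\sqrt\mu$ in the energy norm. Exchanging the mortar and nonmortar sides does not help, because a crossing channel is present on both.

Our aim is to determine the true dependence on $\mu$. We assume that both meshes resolve the coefficient, that the nonmortar meshes are quasi-uniform, and that the solution is piecewise $H^{1+s}$ next to the interfaces, with $1/2<s\le1$ and a bounded gradient there if $s=1$. The results are as follows.

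1. If every material segment contains at least two nonmortar elements, the coupling error is at most $C\ell^s$ times a weighted norm of the solution, where
$$\ell=h+\min\{h\ln\mu,\ \ell_*\}.$$
The length $\ell_*$ is independent of the coefficient values and is at most $2h$ for the mesh ratio $2:3$ used in [11]. For dual multipliers [18] one may take $\ell=h$ (Theorem 1).
2. Both terms in the minimum are attained. In particular, standard multipliers can lock on meshes where dual multipliers converge uniformly in $\mu$ (Theorem 2).
3. Two elements cannot be replaced by one, for either kind of multiplier (Theorem 3).

We use two classical facts, the exponential decay of inverse mass matrices [7] and the alternation and decay of cubic splines that vanish at their knots [4]. Both are derived below in the form needed. Mortar locking has been observed before when a stiff embedded mesh is tied to a soft one [15]. The locking found here occurs on almost matching meshes, with the same coefficient on both sides of the interface.

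Section 2 states the discrete problem. Sections 3 and 4 treat consistency and approximation, and Section 5 combines them. Section 6 contains the examples that show sharpness.

## 2 Discrete problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with a geometrically conforming partition into polygonal subdomains $\Omega_1,\dots,\Omega_N$. For $f\in L^2(\Omega)$, let $u\in H_0^1(\Omega)$ satisfy $a(u,v)=f(v)$ for all $v\in H^1_0(\Omega)$, where
$$a(u,v)=\sum_{i=1}^N\int_{\Omega_i}\alpha\nabla u\cdot\nabla v,\qquad f(v)=\int_\Omega fv,\qquad |v|_a^2=a(v,v).$$

The medium is described by a conforming, shape regular triangulation $\mathcal D$ of $\Omega$ such that each subdomain is a union of its triangles. On each $D\in\mathcal D$, the coefficient is an arbitrary constant $\alpha_D>0$. We put $\mu=\max\alpha/\min\alpha$.

An *interface* $\Gamma$ is a common edge of two subdomains, and a *piece* is an edge of $\mathcal D$ lying on an interface. Each $\Omega_i$ has a shape regular triangulation $\mathcal T_i$ that refines $\mathcal D$ on $\Omega_i$. Thus the endpoints of the pieces are nodes on both sides, while the other nodes need not match.

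Let $X_h$ consist of the functions that are continuous and piecewise linear on each $\mathcal T_i$ and vanish on $\partial\Omega$. By De Giorgi's theorem $u$ is continuous, so its nodal interpolant $\pi_hu\in X_h$ is defined.

On each interface, a mortar side $\gamma$ and a nonmortar side $\delta$ are chosen arbitrarily. We write $v_\gamma,v_\delta$ for the traces and $[v]=v_\gamma-v_\delta$. For $*\in\{\gamma,\delta\}$ we use the following notation.

- $W_*(J)$ is the trace space on an interface or piece $J$, and $W_*^0(J)$ is its subspace with zero endpoint values.
- $\pi_*$ is nodal interpolation into $W_*(J)$.
- $D_*=D_*(I)$ is the triangle of $\mathcal D$ adjacent to the piece $I$ on side $*$. The set of all such triangles is $\mathcal D_\Gamma$.

We assume that the nonmortar elements of $\Gamma$ have lengths in $[h_\delta/q,h_\delta]$, where $h_\delta$ is the largest of them and $q$ is fixed. The largest element length on either side of any interface is $h$.

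Let $x$ be a nonmortar node interior to $\Gamma$, let $\phi_x$ be its nodal basis function, and let $\omega_x\subset\Gamma$ be the union of the two elements containing $x$. The multiplier $\psi_x$ vanishes outside $\omega_x$. On an element with endpoints $x$ and $x'$, it equals $1$ if $x'$ is an endpoint of $\Gamma$. Otherwise,
$$\psi_x=\phi_x\quad\text{(standard multipliers)},\qquad \psi_x=2\phi_x-\phi_{x'}\quad\text{(dual multipliers)}.$$
In both cases $\sum_x\psi_x=1$, $|\psi_x|\le2$ and $\int\psi_x\ge|\omega_x|/2$. With $M(\Gamma)=\operatorname{span}\{\psi_x\}$, the mortar space is
$$V_h=\Big\{v\in X_h:\ \int_\Gamma[v]\psi=0\ \text{ for all }\Gamma\text{ and all }\psi\in M(\Gamma)\Big\}.$$
Standard multipliers give the space used in [11]. The form $a$ is positive definite on $V_h$, and $u_h\in V_h$ is defined by
$$a(u_h,v)=f(v),\qquad v\in V_h.$$

In Sections 3–5 we make two assumptions.

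**(A1)** Every piece contains at least two nonmortar elements.

**(A2)** For some $s\in(1/2,1]$, the following quantity is finite:
$$\|u\|_{1+s,\alpha}^2=\sum_{D\in\mathcal D_\Gamma}\alpha_DN_D(u)^2,\qquad N_D(u)=|\nabla u|_{s,D}+\|\nabla u\|_{L^{2/(1-s)}(D)}.$$

Here $|\cdot|_{s,D}$ is the Sobolev–Slobodeckij seminorm. For $s=1$ the second term is the $L^\infty$ norm. For $s<1$ it is finite whenever the first is. No additional regularity is required away from the interfaces, and no quasi-monotonicity of $\alpha$ is assumed.

To measure the mismatch of the meshes, let $Y_I$ be the set of mortar nodes in $I$ that are not nonmortar nodes. Let $d(y)$ be the distance from $y$ to the nearest nonmortar node. Define
$$\ell_*=\max_{I:\,Y_I\ne\emptyset}\ \max_{p\in\partial I}\ \min_{y\in Y_I}\Big(|y-p|+h_\delta\ln\frac{h_\delta}{d(y)}\Big),\tag{1}$$
with $\ell_*=0$ if all $Y_I$ are empty.

We write $t=s-1/2$ and $\|\cdot\|_J=\|\cdot\|_{L^2(J)}$. The constants $c$, $C$ and those hidden in $\lesssim$ depend only on $s$, $q$ and the shape regularity. In particular, they do not depend on $\alpha$, on the number of pieces or subdomains, or on the ratio of neighboring mesh sizes.

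We need three standard tools.

*Poincaré inequality.* Let $\bar w=\int_Jw\psi/\int_J\psi$, where $J$ is an interval, $|\psi|\le2$ and $\int_J\psi\ge|J|/2$. The Cauchy–Schwarz inequality gives
$$\|w-\bar w\|_J^2\le\frac{16}{|J|}\int_J\!\int_J|w(x)-w(y)|^2\,dx\,dy\le16|J|^{2r}|w|_{r,J}^2,\qquad 0<r<1.\tag{2}$$

*Trace inequalities.* Let $J$ be a subinterval of a side of $D$, and let $D_J\subset D$ be the homothetic triangle with side $J$. By the trace theorem [8] and scaling, for $r\in\{s,1\}$,
$$|w|_{r-1/2,J}\lesssim|w|_{r,D_J},\qquad \|w\|_J^2\lesssim|J|^{-1}\|w\|_{D_J}^2+|J|^{2r-1}|w|_{r,D_J}^2.\tag{3}$$

*Discrete extension.* For $w\in H_0^1(I)$ there is $\mathcal E_*w\in X_h$, linear in $w$, that is supported in $\overline{D_*}$, equals $\pi_*w$ on $I$, and vanishes on the other two sides of $D_*$. It satisfies
$$|\mathcal E_*w|_{1,D_*}^2\lesssim\rho\|w'\|_I^2\qquad\text{whenever }\rho\ge h\text{ and }\|w\|_I\le\rho\|w'\|_I.\tag{4}$$
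Indeed, $\|(\pi_*w)'\|_I\le\|w'\|_I$ and $\|\pi_*w\|_I\le2\rho\|w'\|_I$. The product of these two norms bounds the squared $H^{1/2}_{00}(I)$ norm of $\pi_*w$ [13]. One lifts $\pi_*w$ to $H^1(D_*)$ and applies the Scott–Zhang operator, which is $H^1$ stable and preserves discrete boundary values [16].

## 3 The consistency error

Under (A1), the jump on a piece is controlled by the two adjacent triangles alone.

**Lemma 1.** *For every $v\in V_h$ and every piece $I$,*
$$\|[v]\|_I\lesssim h_\delta^{1/2}\big(|v|_{1,D_\gamma}+|v|_{1,D_\delta}\big).$$

*Proof.* By (A1), the sets $\omega_x$ with $x$ interior to $I$ cover $I$, and each element belongs to at most two of them. Since $\int[v]\psi_x=0$, inequality (2) gives $\|[v]\|^2_{\omega_x}\lesssim h_\delta|[v]|^2_{1/2,\omega_x}$. Sum over $x$ and use (3). ∎

**Lemma 2.** *For every $v\in V_h$,*
$$|a(u,v)-f(v)|\lesssim h^s\|u\|_{1+s,\alpha}|v|_a.$$

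*Proof.* Let $\nu$ be the unit normal pointing from the mortar to the nonmortar side. By (A2), the flux $\sigma=\alpha\partial_\nu u$ belongs to $H^t(I)$ on each piece. By the differential equation it is the same from both sides. Green's formula gives
$$a(u,v)-f(v)=\sum_I\int_I\sigma[v].\tag{5}$$
Only (A2) is needed for this. A subdomainwise $H^1$ function that vanishes on $\partial\Omega$ and near the vertices of $\mathcal D$ splits into a function in $H^1_0(\Omega)$ and functions supported in single triangles of $\mathcal D_\Gamma$. Such functions are dense, since points have zero capacity.

The flux may jump between pieces, so we approximate it without the multipliers at their endpoints. Let $\psi=\sum_x\bar\sigma_x\psi_x$, where $x$ runs over the nonmortar nodes interior to pieces and $\bar\sigma_x$ is the mean of $\sigma$ on $\omega_x$.

Fix $I$, and let $D$ be the adjacent triangle with the smaller coefficient. On an element $K\subset I$ that does not touch $\partial I$,
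$$\sigma-\psi=\sum_{x\in\partial K}(\sigma-\bar\sigma_x)\psi_x.$$
By (2), these elements together contribute at most $Ch_\delta^{2t}|\sigma|_{t,I}^2$ to $\|\sigma-\psi\|_I^2$. On each of the two remaining elements, $\|\sigma-\psi\|_K\le3\|\sigma\|_{\omega_x}$, where $x$ is the endpoint of $K$ interior to $I$. By (3) and Hölder's inequality, $\|\sigma\|_{\omega_x}\lesssim h_\delta^t\alpha_DN_D(u)$. Hence
$$\|\sigma-\psi\|_I\lesssim h_\delta^t\alpha_DN_D(u).$$
By Lemma 1 and the choice of $D$,
$$\Big|\int_I(\sigma-\psi)[v]\Big|\lesssim h^s\alpha_D^{1/2}N_D(u)\big(\alpha_{D_\gamma}|v|^2_{1,D_\gamma}+\alpha_{D_\delta}|v|^2_{1,D_\delta}\big)^{1/2}.$$
The mortar condition allows us to replace $\sigma$ by $\sigma-\psi$ in (5). Summation over $I$ finishes the proof. ∎

## 4 Approximation in the mortar space

Let $g$ be the trace of $u$ on the interfaces. On each $\Gamma$, take a function $\tilde g\in W_\gamma(\Gamma)$ that agrees with $g$ at the endpoints of the pieces. Put $e=\tilde g-\pi_\delta\tilde g$, and let $z\in W^0_\delta(\Gamma)$ solve
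$$\int_\Gamma z\psi=\int_\Gamma e\psi,\qquad\psi\in M(\Gamma).\tag{6}$$
Define
$$v=\pi_hu+\sum_I(\mathcal E_\gamma+\mathcal E_\delta)\big((\tilde g-g)|_I\big)+\sum_\Gamma\sum_xz(x)\phi_x.$$
Then $v_\gamma=\tilde g$ and $v_\delta=\pi_\delta\tilde g+z$. Thus $[v]=e-z$ and $v\in V_h$. If $\bar\alpha_x$ is the largest coefficient on the triangles in the support of $\phi_x$, then
$$|v-\pi_hu|_a^2\lesssim\sum_I\sum_{*\in\{\gamma,\delta\}}\alpha_{D_*}|\mathcal E_*(\tilde g-g)|_{1,D_*}^2+\sum_\Gamma Z_\Gamma,\qquad Z_\Gamma=\sum_x\bar\alpha_xz(x)^2.\tag{7}$$

The classical choice is $\tilde g=\pi_\gamma g$. We instead make $\tilde g$ linear near the endpoints of the pieces, so that both meshes represent it exactly there.

Let $\lambda\ge3h$, and divide each piece $I=[p_1,p_2]$ into cells as follows.

- If $|I|\le4\lambda$, the only cell is $I$, and we call it *long*.
- Otherwise, let $p_m'$ be the mortar node in $I$ nearest to $p_m$ with $|p_m'-p_m|\ge\lambda$. The long cells are $[p_1,p_1']$ and $[p_2',p_2]$. They are disjoint and shorter than $2\lambda$. The other cells are the mortar elements between them.

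Let $g_0$ be the piecewise linear interpolant of $g$ on these cells. The function $e_0=g_0-\pi_\delta g_0$ vanishes at all points of $I$ within distance $\lambda-h_\delta$ of $\partial I$. Put
$$\eta_I^2=h^{2s}|g'|_{t,I}^2+\lambda^{2s}\sum_{J\subset I\text{ long}}|g'|_{t,J}^2.$$

**Lemma 3.** *For every piece $I$ and each side $*$,*
$$|\mathcal E_*(g_0-g)|_{1,D_*}^2+h_\delta^{-1}\|e_0\|_I^2\lesssim\eta_I^2.$$

*Proof.* On a cell $J$, the derivative $g_0'$ is the mean of $g'$. Therefore
$$\|(g_0-g)'\|_J^2\lesssim|J|^{2t}|g'|_{t,J}^2,\qquad\|g_0-g\|_J\le|J|\,\|(g_0-g)'\|_J.$$
Apply (4) with $\rho=4\lambda$ to the part of $g_0-g$ on the long cells, and with $\rho=h$ to the rest. Since $2t+1=2s$, this bounds the first term.

Next, $\|e_0\|_I\le h_\delta\|e_0'\|_I$. Nodal interpolation is the best approximation in the $H^1(I)$ seminorm, so
$$\|e_0'\|_I\le\|(g_0-g)'\|_I+\|(g-\pi_\delta g)'\|_I.$$
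The last norm is at most $Ch_\delta^t|g'|_{t,I}$ by (2). As $h_\delta\le h\le\lambda$, this bounds the second term. ∎

### 4.1 A bound in terms of the contrast

**Lemma 4.** *Let $\tilde g=g_0$, with $\lambda=h(3+\log_2\mu)$ for standard multipliers and $\lambda=3h$ for dual multipliers. Then*
$$Z_\Gamma\lesssim\sum_{I\subset\Gamma}\alpha_{D_\delta}\eta_I^2.\tag{8}$$

*Proof.* Let $b_x=\int_\Gamma e_0\psi_x$. If $b_x\ne0$, then $x$ lies inside a piece $I$ at distance at least $\lambda-2h$ from $\partial I$, and $\bar\alpha_x=\alpha_{D_\delta(I)}$. Since $b_x^2\lesssim h_\delta\|e_0\|_{\omega_x}^2$, Lemma 3 gives
$$\sum_x\bar\alpha_xb_x^2\lesssim h_\delta^2\sum_{I\subset\Gamma}\alpha_{D_\delta}\eta_I^2.\tag{9}$$
For dual multipliers, $z(x)=b_x/\int_\Gamma\phi_x$, and (8) follows.

For standard multipliers, the matrix of (6) is tridiagonal. Its diagonal entries are comparable to $h_\delta$, and the off-diagonal entries of each row sum to at most half the diagonal entry. Let $\#(x,x')$ be the number of nonmortar elements between $x$ and $x'$. The Neumann series for the inverse gives
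$$|z(x)|\lesssim h_\delta^{-1}\sum_{x'}2^{-\#(x,x')}|b_{x'}|.$$
Suppose $b_{x'}\ne0$. Either $x$ is interior to the same piece as $x'$, in which case $\bar\alpha_x=\bar\alpha_{x'}$, or else $\#(x,x')\ge\log_2\mu$. In both cases $\bar\alpha_x\le2^{\#(x,x')}\bar\alpha_{x'}$. Hence
$$\bar\alpha_x^{1/2}|z(x)|\lesssim h_\delta^{-1}\sum_{x'}2^{-\#(x,x')/2}\,\bar\alpha_{x'}^{1/2}|b_{x'}|.$$
Young's convolution inequality and (9) now give (8). ∎

### 4.2 A bound in terms of the meshes

If the meshes differ near the ends of a piece, the exponential tails of $z$ can be cancelled exactly. The following identity is used for this, and again for the locking example. Write $c_y(w)=w'(y+)-w'(y-)$.

**Lemma 5.** *Let $J$ be a piece or an interface, and let $\psi\in W_\delta(J)$. Let $\Psi$ vanish at all nonmortar nodes and satisfy $\Psi''=\psi$ on each nonmortar element. Then*
$$\int_J\psi\,(w-\pi_\delta w)=\sum_yc_y(w)\Psi(y),\qquad w\in W_\gamma(J),\tag{10}$$
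*where $y$ runs over the mortar nodes interior to $J$. On an element $[x,x+k]$ with $\psi(x+k)=-r\psi(x)$,*
$$\Psi(x+\tau k)=-\frac{k^2}{6}\,\psi(x)\,\tau(1-\tau)\big(2-\tau-r(1+\tau)\big),\qquad0\le\tau\le1.\tag{11}$$

*Proof.* Both $\Psi$ and $w-\pi_\delta w$ vanish at the ends of each nonmortar element. Integrating by parts twice on each element gives (10). Formula (11) is checked by differentiation. ∎

**Lemma 6.** *Consider standard multipliers, and let $\lambda=C_0(h+\ell_*)$ with $C_0=C_0(q)\ge3$ sufficiently large. Then $\tilde g$ can be chosen so that (8) holds and $|\mathcal E_*(\tilde g-g)|_{1,D_*}\lesssim\eta_I$ for all pieces and both sides.*

*Proof.* We work on one piece $I=[p_1,p_2]$. If $|I|\le4\lambda$ or $Y_I=\emptyset$, then $e_0=0$ on $I$, and we take $\tilde g=g_0$ and $z=0$ there. Assume that neither holds.

*Step 1: the complement of $W^0_\delta(I)$.* For $m=1,2$, let $\psi^m\in W_\delta(I)$ be $L^2$-orthogonal to $W_\delta^0(I)$, with value $1$ at $p_m$ and $0$ at the other endpoint. Let $\Psi^m$ be as in Lemma 5.

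Denote the nonmortar nodes by $p_1=x_0<\dots<x_n=p_2$, and put $k_j=x_j-x_{j-1}$. Orthogonality means that $\psi^1(x_j)=-r_j\psi^1(x_{j-1})$, where
$$r_n=0,\qquad r_j=\frac{k_j}{2k_j+(2-r_{j+1})k_{j+1}}\quad(1\le j<n).$$
By downward induction, $(2+2q)^{-1}\le r_j\le(2+1/q)^{-1}$ for $j<n$. The last factor in (11) therefore lies between a positive constant and $2$. The same holds for $\psi^2$ by reflection. With $C_1=q\ln(2+2q)\ge1$, we obtain for $y\in I$
$$|\psi^m(y)|+h_\delta^{-2}|\Psi^m(y)|\lesssim2^{-|y-p_m|/h_\delta},\qquad|\Psi^m(y)|\ge c\,h_\delta\,d(y)\exp\big(-C_1|y-p_m|/h_\delta\big).\tag{12}$$

Let $y_m$ attain the minimum in (1) for $p=p_m$, and put $\varepsilon=2^{-\lambda/(2h_\delta)}\le2^{-C_0/2}$. Since $|y_m-p_m|\le\ell_*<\lambda$, the node $y_m$ is interior to the long cell at $p_m$. For large $C_0$,
$$|\Psi^m(y_m)|\ge c\,h_\delta^2\exp(-C_1\ell_*/h_\delta)\ge h_\delta^2\varepsilon.\tag{13}$$

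*Step 2: the correction.* Let $\zeta_m\in W_\gamma^0(I)$ be the hat function on the long cell at $p_m$ with peak at $y_m$, normalized by $c_{y_m}(\zeta_m)=-1$. Then $|\zeta_m'|\le1$. We seek $\tilde g=g_0+\zeta$, with $\zeta=\beta_1\zeta_1+\beta_2\zeta_2$, such that
$$\int_I\psi^m(\tilde g-\pi_\delta\tilde g)=0,\qquad m=1,2.\tag{14}$$

Apart from $y_m$, all kinks of $\zeta_1$ and $\zeta_2$ inside $I$ are at distance at least $\lambda$ from $p_m$. By (10) and (12), the matrix of (14) is
$$-\operatorname{diag}\big(\Psi^1(y_1),\Psi^2(y_2)\big)+O(h_\delta^2\varepsilon^2).$$
For large $C_0$, (13) shows that it has an inverse of norm at most $C/(h_\delta^2\varepsilon)$. By (12) and the support of $e_0$, the right-hand sides are at most $Ch_\delta^{1/2}\varepsilon^2\|e_0\|_I$ in modulus. Thus $|\beta_m|\lesssim h_\delta^{-3/2}\varepsilon\|e_0\|_I$, and
$$\lambda\|\zeta'\|_I^2\lesssim(\lambda/h_\delta)^2\,2^{-\lambda/h_\delta}\,h_\delta^{-1}\|e_0\|_I^2\lesssim\eta_I^2.$$
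Since $\|\zeta\|_I\le2\lambda\|\zeta'\|_I$, estimate (4) and Lemma 3 give the bound for $\mathcal E_*(\tilde g-g)$. Also $\|e\|_I\le\|e_0\|_I+h_\delta\|\zeta'\|_I$, so $h_\delta^{-1}\|e\|_I^2\lesssim\eta_I^2$.

*Step 3: the function $z$.* On $I$, let $z$ be the $L^2$ projection of $e$ onto $W_\delta^0(I)$. By (14), $e-z$ is also orthogonal to $\psi^1$ and $\psi^2$, and hence to all of $W_\delta(I)$. Every standard multiplier restricts to an element of $W_\delta(I)$. The function $z$ assembled from the pieces therefore solves (6).

This function vanishes at the endpoints of every piece, and
$$\sum_{x\in I}z(x)^2\lesssim h_\delta^{-1}\|z\|_I^2\le h_\delta^{-1}\|e\|_I^2\lesssim\eta_I^2.$$
This proves (8). ∎

## 5 On the estimation of the discretization error

**Theorem 1.** *In the setting of Section 2, assume (A1) and (A2). Put*
$$\ell=h+\min\{h\ln\mu,\ \ell_*\}\quad\text{for standard multipliers},\qquad\ell=h\quad\text{for dual multipliers}.$$
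*Then*
$$|u-u_h|_a\le|u-\pi_hu|_a+C\ell^s\|u\|_{1+s,\alpha}.\tag{15}$$
*If $u\in W^{2,\infty}(D)$ for all $D\in\mathcal D_\Gamma$, then also*
$$|u-u_h|_a\le|u-\pi_hu|_a+Ch\|u\|_{2,\alpha}+C\ell^2\Big(\sum_{D\in\mathcal D_\Gamma}\alpha_D|u|^2_{W^{2,\infty}(D)}\Big)^{1/2}.\tag{16}$$
*The constant $C$ depends only on $s$, $q$ and the shape regularity.*

*Proof.* Comparing $u_h$ with the $a$-orthogonal projection of $u$ onto $V_h$ gives Strang's second lemma [6] in the form
$$|u-u_h|_a\le\inf_{v\in V_h}|u-v|_a+\sup_{0\ne v\in V_h}\frac{|a(u,v)-f(v)|}{|v|_a}.$$
Lemma 2 bounds the supremum.

For the infimum we use (7) and Lemma 3. We combine them with Lemma 6 if the multipliers are standard and $\ell_*<h\ln\mu$, and with Lemma 4 otherwise. In each case $\lambda\lesssim\ell$, and we obtain $v\in V_h$ with
$$|v-\pi_hu|_a^2\lesssim\sum_I(\alpha_{D_\gamma}+\alpha_{D_\delta})\eta_I^2.$$

Since $g$ is the trace of $u$ from both sides, (3) gives $|g'|_{t,I}\lesssim|\nabla u|_{s,D_*}$ for both $*=\gamma$ and $*=\delta$. Hence
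$$\alpha_{D_*}\eta_I^2\lesssim\ell^{2s}\alpha_{D_*}|\nabla u|^2_{s,D_*},$$
which proves (15). For (16), take $s=1$ and use $|g'|_{1/2,J}\le|J|\,\|g''\|_{L^\infty(J)}$ on the long cells. ∎

In particular, the last term of (16) has order at most $h$ as long as $\ln\mu\lesssim h^{-1/2}$. For the mesh ratio in the experiments of [11], no restriction on $\mu$ is needed.

**Corollary 1.** *Assume (A1) and (A2). Suppose that on every interface the two meshes are uniform with sizes in the ratio $2:3$. Then (15) holds with $\ell=h$ for standard multipliers, whichever side is the mortar.*

*Proof.* In (1), take the mortar node next to $p$. If the mortar is the coarse side, this gives $(3/2+\ln2)h_\delta$. If it is the fine side, this gives $(2/3+\ln3)h_\delta$. Both are at most $2h$. ∎

## 6 Sharpness examples

In this section $\Omega=(-1,1)^2$, with coordinates $(\xi_1,\xi_2)$. The mortar side belongs to $\Omega_1=\Omega\cap\{\xi_1<0\}$ and the nonmortar side to $\Omega_2=\Omega\cap\{\xi_1>0\}$. We identify $\Gamma$ with $[-1,1]$.

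A *uniform mesh* consists of equal squares cut by their diagonals of slope one. The mesh $\mathcal T_2$ is uniform with spacing $k=1/n$, so the nonmortar nodes are $x_j=jk$. Constants may now also depend on the fixed cutoff functions introduced below.

### 6.1 Locking on almost matching meshes

Let $\mathcal D$ be the uniform mesh of spacing $1$, and let $\alpha=\mu$ for $\xi_2<0$ and $\alpha=1$ for $\xi_2>0$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Fix $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[1/3,2/3]$.

For an integer $L\le n$, put $\lambda=Lk$ and
$$u=\chi(\xi_1/\lambda)\,\theta(\xi_2/\lambda),\qquad f=-\Delta u.$$
This function is supported where $\alpha=1$, so it is the exact solution for every $\mu$. By scaling, on shape regular meshes of size $O(k)$ that refine $\mathcal D$,
$$|u|_a\lesssim1,\qquad\|u\|_{1+s,\alpha}\lesssim\lambda^{-s},\qquad|u|_{W^{2,\infty}(\Omega)}\lesssim\lambda^{-2},\qquad|u-\pi_hu|_a\lesssim1/L.\tag{17}$$

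**Theorem 2.** *There are constants $L_0$ and $c>0$ with the following property. For all $L_0\le L\le n$ there is a mesh $\mathcal T_1$, obtained from the uniform mesh of spacing $k$ by moving nodes along $\Gamma$ by at most $k/4$, such that for standard multipliers and every $\mu\ge100^L$,*
$$\inf_{v\in V_h}|u-v|_a\ge c.$$
*The assumptions of Theorem 1 hold, with uniform shape regularity and $q=1$. If $3L<n$, then $\ell_*\le4\lambda$.*

*Proof.* We take $L_0\ge6$. The idea is to place the nodes so that one multiplier imposes a spurious constraint on the scale $\lambda$.

*Step 1: the multiplier.* Put $r_n=-1$ and $r_j=1/(4-r_{j+1})$ for $1\le j<n$. Then $1/5\le r_j\le1/3$ for $j<n$. Define $\psi\in W_\delta(\Gamma)$ by
$$\psi(x_j)=0\ \ (j<0),\qquad\psi(x_0)=1,\qquad\psi(x_j)=-r_j\psi(x_{j-1})\ \ (1\le j\le n).$$
It is constant on the two end elements, so $\psi\in M(\Gamma)$. The recursion gives
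$$\int_\Gamma\psi\phi_{x_j}=0\qquad\text{for }|j|<n,\ j\notin\{-1,0\}.\tag{18}$$
For $0\le j<n$, the values $\psi(x_j)$ alternate in sign and satisfy $5^{-j}\le|\psi(x_j)|\le3^{-j}$. Let $\Psi$ be as in Lemma 5.

*Step 2: the mesh.* Put $\varepsilon=k^25^{-L}/100$. On the elements in $[0,1]$, the last factor in (11) lies in $[1/3,3]$. For $1\le j<L$, the numbers $\Psi(x_j\pm k/4)$ therefore have opposite signs and moduli at least $k^25^{-j}/96>\varepsilon$. By the intermediate value theorem, there is $y_j$ with
$$|y_j-x_j|\le k/4,\qquad\Psi(y_j)=\varepsilon\,\theta(y_j/\lambda).\tag{19}$$
Put $y_j=x_j+k/4$ for $3L\le j<n$, and $y_j=x_j$ for all remaining $j$.

The $y_j$ are the mortar nodes. The resulting mesh is shape regular and refines $\mathcal D$. If $3L<n$, using $y_{3L}$ and $y_{n-1}$ in (1) gives $\ell_*\le4\lambda$.

*Step 3: a functional that detects $u$.* Let $\Theta$ be the mortar trace of $\pi_hu$, extended by zero to $\mathbb R$. It is supported in $[0,\lambda]$, and $\Theta(y_j)=\theta(y_j/\lambda)$. For $w\in X_h$ put
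$$F(w)=\int_0^\lambda w_\gamma'\,\Theta'.$$
Since $\Theta(0)=0$ and $\Theta$ attains the value $1$, we have $F(\pi_hu)\ge1/\lambda$.

The numbers $c_{y_j}(\Theta)$, $0\le j\le L$, have sum zero, and they are $O(k\lambda^{-2})$ because $\theta$ is smooth. Let $\bar w$ be the mean of $w_\gamma$ on $(0,\lambda)$. Integration by parts, (2) and (3) give
$$|F(w)|=\Big|\sum_{j=0}^Lc_{y_j}(\Theta)\big(w_\gamma(y_j)-\bar w\big)\Big|\lesssim\lambda^{-2}\int_0^\lambda|w_\gamma-\bar w|\lesssim\lambda^{-1}|w|_a.\tag{20}$$

*Step 4: the functional is small on $V_h$.* Let $v\in V_h$ and $E=|v-\pi_hu|_a$. Write $[v]=(v_\gamma-\pi_\delta v_\gamma)+\pi_\delta[v]$. Integration by parts gives $F(v)=-\sum_{j=1}^{L-1}c_{y_j}(v_\gamma)\Theta(y_j)$. By (10) and (19), the condition $\int_\Gamma\psi[v]=0$ therefore reads
$$\varepsilon F(v)=\int_\Gamma\psi\,\pi_\delta[v]+\sum_{3L\le j<n}c_{y_j}(v_\gamma)\Psi(y_j).\tag{21}$$

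By (18) and the Dirichlet condition, the integral involves only $[v](x_{-1})$ and $[v](x_0)$. The jump is linear on $[x_{-1},x_0]$, and $\pi_hu=0$ for $\xi_2\le0$. Lemma 1 on the piece $[-1,0]$ thus gives
$$\Big|\int_\Gamma\psi\,\pi_\delta[v]\Big|\lesssim k^{1/2}\|[v]\|_{(-1,0)}\lesssim k\mu^{-1/2}E.$$
For $j\ge3L$ we have $|\Psi(y_j)|\le k^23^{-j}$. Since $\Theta$ vanishes near $y_j$, an inverse inequality gives $|c_{y_j}(v_\gamma)|\lesssim E/k$. The sum in (21) is therefore $O(k\,27^{-L}E)$. As $\mu^{-1/2}\le10^{-L}$,
$$\lambda|F(v)|\lesssim\frac{\lambda k}{\varepsilon}\,10^{-L}E\lesssim L2^{-L}E\le E.$$

Together with (20), this yields
$$1\le\lambda F(\pi_hu)\le\lambda|F(\pi_hu-v)|+\lambda|F(v)|\lesssim E.$$
By (17), $|u-v|_a\ge E-C/L$. The theorem follows for $L_0$ large enough. ∎

Theorem 2 and (17) have three consequences.

1. For $\mu\ge100^{L_0}$ and $n\ge L_0$, take $L=\min\{n,\lfloor\log_{100}\mu\rfloor\}$. Then
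$$|u-u_h|_a\ge c\min\{1,h\ln\mu\}^s\|u\|_{1+s,\alpha},\qquad|u-u_h|_a\ge c\min\{1,h\ln\mu\}^2|u|_{W^{2,\infty}(\Omega)}.$$
The other terms in (15) and (16) are $O(1/L)$, so the logarithm is sharp in both estimates.
2. For $3L<n$ and $\mu\ge100^L$, the error is at least $c\,\ell_*^s\|u\|_{1+s,\alpha}$. Thus the second term of the minimum is also attained.
3. For $L=n$, the functions $u$ and $f$ do not depend on $n$ or $\mu$. Along these meshes, $\sup_\mu|u-u_h|_a\ge c$ although $h\to0$. With dual multipliers on the same meshes, Theorem 1 gives $\sup_\mu|u-u_h|_a\lesssim h$.

### 6.2 A channel of one element

Let $n\ge8$ be even. Let $\mathcal D$ be uniform with spacing $k$, and let $\mathcal T_1$ be uniform with spacing $k/2$. Then $h=k$, and (A1) fails. Put $\alpha=\mu$ in the channel $(-1/2,1/2)\times(0,h)$ and $\alpha=1$ elsewhere.

Fix $\chi,\theta\in C_c^\infty(-1,1)$ with $\chi'(\pm1/2)=0$, $\chi'(0)=1$, and $\theta=1$ on $[-1/2,1/2]$. The function $u=\chi(\xi_1)\theta(\xi_2)$ has zero normal derivative on the boundary of the channel. It is therefore the exact solution for $f=-\alpha\Delta u$.

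**Theorem 3.** *In this example there are constants $c,C>0$ such that, for both kinds of multipliers and all $\mu\ge Ch^{-2}$,*
$$|u-u_h|_a\ge c\,h\sqrt\mu\;|u|_a.$$

*Proof.* For $w\in W_\gamma(\Gamma)$, write $w_j=w(jh)$ with $j\in\frac12\mathbb Z$. For integers $|j|\le n-2$, direct integration gives
$$\int_\Gamma w\psi_{x_j}=\begin{cases}\frac h{24}\,(w_{j-1}+6w_{j-1/2}+10w_j+6w_{j+1/2}+w_{j+1})&\text{(standard)},\\[3pt]\frac h8\,(-w_{j-1}+2w_{j-1/2}+6w_j+2w_{j+1/2}-w_{j+1})&\text{(dual)}.\end{cases}$$
Choose $w$ symmetric about $h/2$, with $w_0=w_{1/2}=w_1=1$, with $w_j=0$ for $j\le-2$, and with
$$(w_{-1/2},w_{-1},w_{-3/2})=\begin{cases}(-19/6,\ 2,\ -1/3)&\text{(standard)},\\(-3,\ 1,\ 1/2)&\text{(dual)}.\end{cases}$$
Substitution for $j=0,-1,-2$, together with the symmetry, shows that $w$ is orthogonal to $M(\Gamma)$.

Let $v=0$ in $\Omega_2$. In $\Omega_1$, let $v$ have trace $w$, value $1$ at the nodes of the closed left half of the channel, and value $0$ at all other nodes. Then $v\in V_h$, although it takes different constant values on the two halves of the channel.

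The gradient of $v$ is supported on $O(1/h)$ triangles outside the channel, so $|v|_a^2\lesssim1/h$. Moreover,
$$f(v)=-\mu h\int_{-1/2}^0\chi''+O(h)=-\mu h+O(h).$$
Since $a(u_h,v)=f(v)$, we get $|u_h|_a\ge c\mu h^{3/2}$ for large $\mu$. On the other hand, $|u|_a\lesssim(\mu h)^{1/2}$ when $\mu h\ge1$. The triangle inequality finishes the proof. ∎

For fixed $h$, the error in this example grows at least linearly in $\mu$, while the right-hand side of (15) is $O(\sqrt\mu)$. Hence (A1) cannot be dropped from Theorem 1.

## 7 Conclusion

We have determined how the contrast enters the error of the mortar discretization used in [11], when both meshes resolve the coefficient. Under (A1) and (A2), the effective mesh size at the interfaces is at most a multiple of $h(1+\ln\mu)$. It is a multiple of $h$ for uniform meshes in the ratio $2:3$, and also for dual multipliers. The logarithm is sharp, although our example needs specially placed nodes and a very large contrast. A channel of one element can be cut by the mortar condition even on nested uniform meshes, an error that no preconditioner can remove.

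The analysis is limited to linear elements in two dimensions. It does not cover jump points that are nodes of only one mesh, or singularities on the interfaces that are too strong for (A2). The bounds are expressed in weighted norms of $u$, which we have not estimated in terms of $f$.
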